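# A SHORT PROOF OF THE HOJO–TAKAHASHI THEOREM ON COMMON SOLUTIONS OF MONOTONE INCLUSION PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, consider an $\alpha$-inverse-strongly monotone mapping $A$ on a closed convex set $C$ and maximal monotone operators $B$ and $F$, with $\operatorname{dom}F\subset C$ and $(A+B)^{-1}0\cap F^{-1}0\neq\emptyset$. Hojo and Takahashi showed that, under suitable conditions on its parameters, an averaged iteration of Halpern's type converges strongly to the solution of a variational inequality over this intersection. We give a short proof of their theorem under its original hypotheses, including the limiting step size $2\alpha$. The proof uses only basic facts about Hilbert spaces and resolvents, makes no case distinction, and extracts a subsequence just once. It also allows their strongly positive linear operator to be replaced by a Lipschitz continuous, strongly monotone mapping.

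## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $C$ a nonempty closed convex set in $H$. Given $\alpha>0$, one says that $A:C\to H$ is *$\alpha$-inverse-strongly monotone* when
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
A *$k$-contraction* is a mapping with Lipschitz constant $k\in(0,1)$. Given $\bar\gamma>0$, a mapping $G:H\to H$ is *$\bar\gamma$-strongly monotone* when
$$\langle x-y,Gx-Gy\rangle\ge\bar\gamma\|x-y\|^2,\qquad\forall x,y\in H.$$
A bounded linear operator with this property is also called *strongly positive with coefficient $\bar\gamma$*. We write $P_D$ for the metric projection onto a nonempty closed convex set $D$.

In 2012, Hojo and Takahashi [8, Theorem 7] obtained the following result for an iteration of Halpern's type [7].

**Theorem 1.** *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, that $B$ and $F$ are maximal monotone operators on $H$ with $\operatorname{dom}F\subset C$, and that*
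$$\Omega=(A+B)^{-1}0\cap F^{-1}0\ne\emptyset .$$
*Write $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$. Let $g:H\to H$ be a $k$-contraction, let $G$ be a bounded linear self-adjoint operator that is strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/k$. Starting from any $x_1\in H$, define*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\},\tag{1.1}$$
*where the positive numbers $\lambda_n,r_n$ satisfy*
$$0<a\le\lambda_n\le2\alpha,\qquad\liminf_{n\to\infty}r_n>0,\tag{1.2}$$
*and $\alpha_n,\beta_n\in(0,1)$ satisfy*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1.\tag{1.3}$$
*Then $\{x_n\}$ converges strongly to the unique point $z_0\in\Omega$ with $z_0=P_\Omega(I-G+\gamma g)z_0$.*

The proof in [8] has two cases, according to whether or not $\|x_n-z_0\|$ decreases. The first is settled by a lemma on recursive inequalities (see [14]), and the second by Maingé's reindexing lemma [10]. In each case, weak cluster points are located by passing to a further subsequence along which $\lambda_n$ converges, comparing resolvents with different parameters, and applying the demiclosedness principle.

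The closest general approach to such theorems is the theory of strongly nonexpansive and quasinonexpansive sequences developed by Aoyama, Kimura, Kohsaka and Toyoda [3, 4, 5]. It can be combined with Suzuki's reduction of viscosity methods to Halpern's iteration [11, 2]. This theory gives short deductions, as in [1], but the work is then done in the general theorem. In [5], for example, that theorem is proved with the same two lemmas on real sequences, by an argument carried out first for a reindexed sequence and then for the whole sequence.

In this paper we prove Theorem 1 directly, without Maingé's lemma, the comparison of resolvents, the demiclosedness principle for nonexpansive mappings, or an auxiliary iteration. The proof rests on two inequalities. The first, (3.3), identifies weak limits whether or not $\lambda_n$ converges, and it also shows that $\Omega$ is closed and convex. The second, (3.6), shows that for each $\varepsilon>0$ the excess of $\|x_n-z_0\|^2$ over $\varepsilon$ is contracted at *every* sufficiently late step. There is therefore no need to ask whether $\|x_n-z_0\|$ is monotone.

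The ingredients have precedents, and the contribution here is their combination into one short and complete argument. Lemma 2 is the usual contraction estimate of the hybrid steepest descent method [15, 2]. Lemma 3(ii) amounts to condition (Z) of [2, 3], and estimates like (3.3) are familiar in forward–backward splitting; see [9]. The device of keeping the negative term, divided by $\alpha_n$, inside the error term of (3.6) is also not new. We recall it from work on proximal point and split fixed point algorithms, such as [13, 16]; this attribution is from memory, and the device may be older. The last lines of our proof are the standard proof of the lemma on recursive inequalities.

## 2. Preliminaries

The facts in this section are textbook material; see [6]. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Every bounded sequence in $H$ has a weakly convergent subsequence, and every weakly convergent sequence is bounded. If $x_n\rightharpoonup x$ and $y_n\to y$, then $\langle x_n,y_n\rangle\to\langle x,y\rangle$. Expanding the squares gives, for $x,y\in H$ and $\beta\in\mathbb R$,
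$$\|x\|^2\le\|x-y\|^2+2\langle y,x\rangle,\tag{2.1}$$
$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.2}$$
The projection $P_D$ is nonexpansive, and
$$z=P_Dx\iff z\in D\ \text{ and }\ \langle x-z,w-z\rangle\le0\ \text{ for all }w\in D.\tag{2.3}$$

Let $M$ be a maximal monotone operator on $H$ and let $r>0$. The resolvent $R=(I+rM)^{-1}$ is a single-valued mapping of $H$ into $\operatorname{dom}M$, and $(x-Rx)/r\in MRx$. By monotonicity, the vectors $Rx-Ry$ and $(x-Rx)-(y-Ry)$ have a nonnegative inner product. Their sum is $x-y$, so
$$\|Rx-Ry\|^2+\|(x-Rx)-(y-Ry)\|^2\le\|x-y\|^2.\tag{2.4}$$
Finally,
$$y_n\in Mx_n,\quad x_n\rightharpoonup x,\quad y_n\to y\quad\Longrightarrow\quad y\in Mx.\tag{2.5}$$
To see this, pass to the limit in $\langle x_n-u,y_n-v\rangle\ge0$ for each $v\in Mu$ and use maximality.

## 3. Strong Convergence Theorem

In this section $A,B,F,\Omega,J_\lambda,T_r$ and $g$ are as in Theorem 1. The mapping $G:H\to H$ is only assumed to be $\bar\gamma$-strongly monotone and $L$-Lipschitz for some $L>0$, and $0<\gamma<\bar\gamma/k$. Set
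$$\mu=\frac{\bar\gamma-\gamma k}{2}>0,\qquad t_0=\min\Big\{\frac1{\bar\gamma},\frac{2\mu}{L^2}\Big\},$$
so that $\mu t_0<1$. The iteration (1.1) is built from the mappings
$$\Phi_t(x,v)=t\gamma g(x)+(I-tG)v,\qquad S_{\lambda,r}=J_\lambda(I-\lambda A)T_r,$$
and we prove one lemma about each.

**Lemma 2.** *If $0<t\le t_0$ and $\|v-v'\|\le\|x-x'\|$, then*
$$\|\Phi_t(x,v)-\Phi_t(x',v')\|\le(1-\mu t)\|x-x'\|.\tag{3.1}$$
*For each nonempty closed convex set $D\subset H$, the mapping $P_D(I-G+\gamma g)$ has exactly one fixed point $z_0$, characterized by*
$$z_0\in D,\qquad\langle\gamma g(z_0)-Gz_0,w-z_0\rangle\le0,\quad\forall w\in D.\tag{3.2}$$

*Proof.* Since $tL^2\le2\mu$,
$$\|(I-tG)v-(I-tG)v'\|^2\le(1-2t\bar\gamma+t^2L^2)\|v-v'\|^2\le\big(1-t(\bar\gamma-\mu)\big)^2\|v-v'\|^2.$$
This gives (3.1), because $1-t(\bar\gamma-\mu)\geq0$ and $1-t(\bar\gamma-\mu)+t\gamma k=1-\mu t$.

By (2.3), for every $t>0$ the fixed points of $x\mapsto P_D\Phi_t(x,x)$ are exactly the solutions of (3.2). For $t=t_0$ this mapping is a contraction, so Banach's theorem gives exactly one solution. For $t=1$ the mapping is $P_D(I-G+\gamma g)$. $\square$

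**Lemma 3.** *The following hold.*

(i) *$\|S_{\lambda,r}x-z\|\le\|x-z\|$ for $x\in H$, $z\in\Omega$, $0<\lambda\le2\alpha$ and $r>0$.*

(ii) *Assume (1.2). If $\{x_n\}$ is any sequence with $x_n\rightharpoonup w$ and $x_n-S_{\lambda_n,r_n}x_n\to0$, then $w\in\Omega$.*

(iii) *$\Omega$ is closed and convex.*

*Proof.* (i) Put $u=T_rx\in C$ and $v=J_\lambda(u-\lambda Au)=S_{\lambda,r}x$. Since $z=J_\lambda(z-\lambda Az)=T_rz$, we may use in turn (2.4) for $J_\lambda$, the inverse strong monotonicity of $A$, and (2.4) for $T_r$:
$$\begin{aligned}\|v-z\|^2+\|u-v-\lambda(Au-Az)\|^2&\le\|u-z-\lambda(Au-Az)\|^2\\&\le\|u-z\|^2-\lambda(2\alpha-\lambda)\|Au-Az\|^2\\&\le\|x-z\|^2-\|x-u\|^2.\end{aligned}$$
Thus
$$\|x-u\|^2+\|u-v-\lambda(Au-Az)\|^2\le\|x-z\|^2-\|v-z\|^2,\tag{3.3}$$
which contains (i).

(ii) Fix $z\in\Omega$, and put $u_n=T_{r_n}x_n$ and $v_n=S_{\lambda_n,r_n}x_n$. Since $\{x_n\}$ is bounded and $x_n-v_n\to0$, the right side of (3.3) tends to $0$. The first term on the left gives $x_n-u_n\to0$, and hence $u_n-v_n\to0$. The second then gives $Au_n\to Az$, because $\lambda_n\ge a$. Therefore $u_n\rightharpoonup w$, $v_n\rightharpoonup w$, and
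$$Fu_n\ni\frac{x_n-u_n}{r_n}\to0,\qquad Bv_n\ni\frac{u_n-v_n}{\lambda_n}-Au_n\to-Az.$$
By (2.5), $0\in Fw$ and $-Az\in Bw$. In particular $w\in C$. Letting $n\to\infty$ in
$$\alpha\|Au_n-Aw\|^2\le\langle u_n-w,Au_n-Aw\rangle$$
gives $Az=Aw$. Hence $w\in\Omega$.

(iii) Put $S=S_{\alpha,1}$ and $D=\{z\in H:\|Sx-z\|^2\le\|x-z\|^2\text{ for all }x\in H\}$. Each defining inequality is affine in $z$, so $D$ is closed and convex. By (i), $\Omega\subset D$. If $z\in D$, the choice $x=z$ gives $Sz=z$, and (ii) for constant sequences gives $z\in\Omega$. So $\Omega=D$. $\square$

We now prove the main theorem. It contains Theorem 1, since the operator $G$ there is Lipschitz and $\bar\gamma$-strongly monotone, and since (1.3) implies (3.4) below.

**Theorem 4.** *Let $A,B,F,g$ and $\Omega\neq\emptyset$ be as in Theorem 1. Let $G:H\to H$ be Lipschitz and $\bar\gamma$-strongly monotone, and let $0<\gamma<\bar\gamma/k$. Assume (1.2), and let $\alpha_n,\beta_n\in(0,1)$ satisfy*
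$$\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_{n=1}^\infty(1-\beta_n)\alpha_n=\infty.\tag{3.4}$$
*Then, for every $x_1\in H$, the sequence (1.1) converges strongly to the unique point $z_0\in\Omega$ with $z_0=P_\Omega(I-G+\gamma g)z_0$.*

*Proof.* Lemmas 2 and 3(iii) give the existence and uniqueness of $z_0$. Since $\alpha_n\to0$, we may discard finitely many terms and assume that $\alpha_n\le t_0$ for all $n$. Put
$$v_n=S_{\lambda_n,r_n}x_n,\qquad y_n=\Phi_{\alpha_n}(x_n,v_n),\qquad q=\gamma g(z_0)-Gz_0,\qquad\theta_n=(1-\beta_n)\alpha_n.$$
Then $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$ and $\Phi_{\alpha_n}(z_0,z_0)=z_0+\alpha_nq$. By Lemma 3(i) and (3.1),
$$\|y_n-z_0-\alpha_nq\|\le(1-\mu\alpha_n)\|x_n-z_0\|.\tag{3.5}$$
Hence
$$\|x_{n+1}-z_0\|\le(1-\mu\theta_n)\|x_n-z_0\|+\theta_n\|q\|\le\max\{\|x_n-z_0\|,\|q\|/\mu\}.$$
So $\{x_n\}$, $\{v_n\}$ and $\{y_n\}$ are bounded, and $y_n-v_n=\alpha_n(\gamma g(x_n)-Gv_n)\to0$.

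From (2.1) and (3.5),
$$\|y_n-z_0\|^2\le(1-\mu\alpha_n)\|x_n-z_0\|^2+2\alpha_n\langle q,y_n-z_0\rangle.$$
Combining this with (2.2), we get
$$\|x_{n+1}-z_0\|^2\le(1-\mu\theta_n)\|x_n-z_0\|^2+\theta_n\Big[2\langle q,y_n-z_0\rangle-\frac{\beta_n}{\alpha_n}\|x_n-y_n\|^2\Big].\tag{3.6}$$

Fix $\varepsilon>0$. We claim that the bracket in (3.6) is at most $\mu\varepsilon$ for all large $n$. If not, there is a subsequence along which $y_n$ converges weakly to some $w$ and
$$\mu\varepsilon+\frac{\beta_n}{\alpha_n}\|x_n-y_n\|^2<2\langle q,y_n-z_0\rangle.\tag{3.7}$$
The right side is bounded and $\alpha_n/\beta_n\to0$. Along this subsequence we therefore have $x_n-y_n\to0$, and so $x_n\rightharpoonup w$ and $x_n-v_n\to0$. Lemma 3(ii), applied to the subsequence, gives $w\in\Omega$. Now (3.7) and (3.2) yield $\mu\varepsilon\le2\langle q,w-z_0\rangle\le0$, a contradiction.

By the claim and (3.6), there is an $N$ such that
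$$\|x_{n+1}-z_0\|^2-\varepsilon\le(1-\mu\theta_n)\big(\|x_n-z_0\|^2-\varepsilon\big),\qquad\forall n\ge N.$$
The factors $1-\mu\theta_n$ lie in $(0,1)$, and $\prod_{n\ge N}(1-\mu\theta_n)=0$ because $\sum\theta_n=\infty$. Iterating gives $\limsup_{n}\|x_n-z_0\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to z_0$. $\square$

## 4. Applications

The substitutions used in [8, Section 4] can also be made in Theorem 4. We record two consequences, which extend [8, Theorems 8 and 13] to nonlinear $G$ and to the conditions (3.4). Nothing in this section is needed for the proof above.

The first concerns the set
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 5.** *Take $g,G,\gamma,\{\alpha_n\},\{\beta_n\}$ as in Theorem 4. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$, and let $0<a\le\lambda_n\le2\alpha$. For any $x_1\in H$, the sequence*
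$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)P_C(I-\lambda_nA)P_Cx_n\}$$
*converges strongly to the unique fixed point of $P_{VI(C,A)}(I-G+\gamma g)$.*

*Proof.* The normal cone operator $N_C$ is maximal monotone with domain $C$, and all its resolvents equal $P_C$; see [6]. Moreover, $N_C^{-1}0=C$ and $(A+N_C)^{-1}0=VI(C,A)$. Apply Theorem 4 with $B=F=N_C$. $\square$

For the second, consider a function $f:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Its set of equilibria is $EP(f)=\{z\in C:f(z,y)\ge0,\ \forall y\in C\}$. Define
$$A_fx=\{p\in H:f(x,y)\ge\langle y-x,p\rangle,\ \forall y\in C\}$$
for $x\in C$, and $A_fx=\emptyset$ otherwise. Then $A_f^{-1}0=EP(f)$ and $\operatorname{dom}A_f\subset C$. Takahashi, Takahashi and Toyoda [12] proved that $A_f$ is maximal monotone under (A1)–(A4).

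**Theorem 6.** *Take $g,G,\gamma,\{\alpha_n\},\{\beta_n\},\{r_n\}$ as in Theorem 4. Let $f$ satisfy (A1)–(A4), and put $T_r=(I+rA_f)^{-1}$. Let $\kappa<1$, and let $U:C\to H$ satisfy*
$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|(I-U)x-(I-U)y\|^2,\qquad\forall x,y\in C.\tag{4.1}$$
*Assume that $E=\{z\in EP(f):Uz=z\}$ is nonempty and that $\kappa\le t_n\le b<1$. For any $x_1\in H$, the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)((1-t_n)U+t_nI)T_{r_n}x_n\}$$
*converges strongly to the unique fixed point of $P_E(I-G+\gamma g)$.*

*Proof.* Put $A=I-U$. Expanding the left side of (4.1) shows that $A$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone. Apply Theorem 4 with $B=0$, $F=A_f$ and $\lambda_n=1-t_n\in[1-b,1-\kappa]$. For these choices $J_{\lambda_n}=I$, $I-\lambda_nA=(1-t_n)U+t_nI$ and $\Omega=E$. $\square$
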